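\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\fB}{f_{\mathrm{B}}}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp Error Bounds and Minimax Rates for\\
Learning from Hard Labels with Additional Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hard label can be enriched by mixing it with additional supervision, such as the name of the most probable other class.
Sugiyama and Uchida (2025) bounded the error of empirical risk minimization on such soft labels in terms of their Kullback--Leibler divergence from the true label distribution.
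We improve their theorem in two steps.
First, under the same assumptions, we prove a uniformly smaller bound whose limiting value is exactly attained.
Second, we go beyond what this divergence can detect.
For the zero--one loss and a class of complexity $d$ containing the Bayes classifier, mixing each hard label with the most probable other class gives excess risk of order
$\min\{\sqrt{d/n},\,d/(n\max\{h,\sqrt{\tau}\})\}$.
Here $h$ is the usual Massart margin and $\tau$ is a lower bound on the probability outside the two leading classes.
Thus the rate is $1/n$ without any margin when $\tau>0$, although the divergence is then infinite.
We prove that this rate is minimax optimal, even if the entire distribution over the non-hard-labeled classes is revealed, and that the exact confidence of the hard label does not improve on the hard-label rate.
We also determine the worst-case rate for every mixing coefficient in $(1/2,1]$.
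A coefficient slightly above $1/2$ is optimal and needs no tuning.
\end{abstract}

\section{Introduction}

When instances are scarce, it is natural to ask for more information about each of them.
Sugiyama and Uchida \cite{su} studied a simple way of doing so.
A hard label is drawn from the true label distribution and mixed with \emph{additional supervision}, and a classifier is fitted to the resulting soft labels by empirical risk minimization (ERM).
Their main theorem bounds the risk of this classifier in terms of the average Kullback--Leibler (KL) divergence $D$ between the true distributions and the soft labels.

That bound leaves the benefit of additional supervision largely undetermined.
It has no matching lower bound, and it never decays faster than $n^{-1/2}$.
Moreover, $D$ is infinite whenever a soft label omits a class of positive probability.
This happens for the designs proposed in \cite{su}, including T1OC, which adds only the most probable class other than the hard label.
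We therefore ask two questions.

\textbf{RQ1: How much error can a given divergence cause?}
The limiting bound of \cite{su} exceeds the best risk in the class by a term of order at least $\sqrt D$.
We seek the exact dependence on $D$.

\textbf{RQ2: How fast can one learn from each kind of additional supervision?}
The bias--variance decomposition in \cite{su} suggests that the non-hard-labeled classes matter more than the confidence of the hard label.
It concerns a single soft label, however, and does not compare achievable learning rates.

\textbf{Answer for RQ1.}
For losses in $[0,1]$ and best risk $R^*$ in the class, Section~\ref{sec:general} gives the limiting bound
$\Psi(R^*,D)\le R^*+2\sqrt{R^*D}+2D$, with an explicit function $\Psi$ and examples attaining it.
At $R^*=0$ it equals $D/\log 2$.
For independently generated labels, $D$ can be replaced by the divergence of the \emph{mean} label, which is finite for all the designs above.

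\textbf{Answer for RQ2.}
Our main results, in Sections~\ref{sec:fast} and~\ref{sec:minimax}, are the matching upper and lower bounds in Table~\ref{tab:rates}.
One extra class name improves $\sqrt{d/n}$ to $d/(n\sqrt\tau)$ without a margin condition.
In the minimax sense, it is as valuable as the exact distribution over all non-hard-labeled classes.
The optimal rate is attained by the estimator of \cite{su} itself, with a suitable mixing coefficient.

\begin{table}[h]
\centering
\caption{Minimax excess risk up to absolute constants (Theorem~\ref{thm:minimax}), for margin at least $h$ and probability at least $\tau$ outside the two leading classes. The first and last rows are classical rates.}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Information given with the hard label & Rate\\
\midrule
None & $\min\{\sqrt{d/n},\ d/(nh)\}$\\
Exact confidence of the hard label & $\min\{\sqrt{d/n},\ d/(nh)\}$\\
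Most probable other class (T1OC) & $\min\{\sqrt{d/n},\ d/(n\max\{h,\sqrt\tau\})\}$\\
Exact distribution over the other classes & $\min\{\sqrt{d/n},\ d/(n\max\{h,\sqrt\tau\})\}$\\
Entire label distribution & $d/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Supervised Learning}

With hard labels, the benchmark under a margin $h$ is the rate $\min\{\sqrt{d/n},d/(nh)\}$ of Massart and N\'ed\'elec \cite{mn}, up to a logarithmic factor.
Li et al.\ \cite{li} recently determined multiclass rates in terms of the Natarajan and DS dimensions.
Their leading term remains of order $n^{-1/2}$ unless the optimal risk is small or a margin is assumed.
Faster rates are known to be possible with abstention \cite{bz} and under conditions on privileged information \cite{pv}.
We identify the quantity that replaces $h$ for the supervision proposed in \cite{su}.

\subsection{Error Bounds for Soft Labels}

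Menon et al.\ \cite{menon} analyze distillation as a trade-off between variance reduction and the error of the teacher.
Dao et al.\ \cite{dao} obtain fast rates for strongly convex distillation losses, with an additive term for that error.
Our fast rates have no such term, although our labels stay far from the true distribution.

For the zero--one loss, Schl\"uter et al.\ \cite{schluter} and Yang et al.\ \cite{yang} proved tight population-level relations between KL divergence and the excess error of the plug-in rule over the Bayes rule.
The function defining our $\Psi$ already appears in \cite[Theorem~2]{yang}.
Section~\ref{sec:general} extends that relation to arbitrary bounded losses, restricted hypothesis classes and finite samples.

\subsection{Learning from Partial Information on the Label Distribution}

Zhao and Zhu \cite{zz} found the minimax rates for estimating a label distribution on a finite input space from hard labels, confidences, or full soft labels.
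There, confidences yield a $1/n$ rate, with a constant proportional to the number of inputs.
We show that this gain disappears for classification when inputs need not repeat.
Top-two labels have also been studied in crowdsourcing \cite{jc}.

Our analysis starts from the fact that the hard label and its T1OC form a pair containing the Bayes class.
The pair is thus a partial label \cite{cour}, with ambiguity degree at most $1-\tau$.
Given this observation, the theorem of Liu and Dietterich \cite{ld} yields the rate $d/(n\tau)$, up to logarithms, for a learner that forgets which member is the hard label.
We use that distinction to obtain the optimal rate $d/(n\sqrt\tau)$.

\section{Formulation}

Let $\mathcal Y=[K]$, and let $(x_i,y_i)$, $i\in[n]$, be i.i.d.\ samples from $p_*(x,y)$.
Let $\F$ be a class of real-valued predictors.
The loss $l$ takes values in $[0,M]$ and is $L$-Lipschitz in its first argument.
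Write $R(f)=\E\, l(f(X),Y)$ and $R^*=\min_{f\in\F}R(f)$.
Throughout, we assume that minimizers exist and that the quantities considered are measurable.
Logarithms are natural.

Given probability vectors $q_1,\dots,q_n$ on $\mathcal Y$, let $\hat f$ be any minimizer over $\F$ of
\[
\widehat R(f)=\frac1n\sum_{i=1}^n\sum_{y\in\mathcal Y}q_i(y)\,l(f(x_i),y).
\]
The soft labels of \cite{su} have the form
\begin{equation}\label{eq:mix}
q_i=\lambda\,\bm e_{y_i}+(1-\lambda)\,p_{\mathrm A,i},
\end{equation}
where $\bm e_y$ is the point mass at $y$ and the distribution $p_{\mathrm A,i}$ represents the additional supervision.
Put
\[
D=\frac1n\sum_{i=1}^n\KL\big(p_*(\cdot|x_i)\,\|\,q_i\big),\qquad
\varepsilon_n=2L\,\mathfrak R_n(\F)+M\sqrt{\frac{\log(2/\delta)}{2n}},
\]
where $\mathfrak R_n$ is the Rademacher complexity and $\delta\in(0,1)$.
Theorem~4.6 of \cite{su} states that, with probability at least $1-\delta$,
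\begin{equation}\label{eq:old}
R(\hat f)\le R^*+2\varepsilon_n
+2\sqrt{2MD\big(R^*+\varepsilon_n+M\sqrt{2D}\big)}+2MD+M\sqrt{2D}.
\end{equation}
We write $\log(2/\delta)$ where \cite{su} writes $\log(1/\delta)$, because both proofs use the same two-sided deviation event.

We consider the following kinds of additional supervision for a sample $(x,y)$.
Ties between classes are broken in favor of the smaller index.
\begin{enumerate}
\item The \emph{confidence} $p_*(y|x)$.
\item \emph{T1OC}: the most probable class $y'\ne y$ under $p_*(\cdot|x)$.
\item \emph{T$k$OC}, for $2\le k<K$: the unordered set of the $k$ most probable classes other than $y$.
\item The \emph{non-hard-labeled distribution} $p_{*,\ne y}=p_*(\cdot|x,Y\ne y)$. If $p_*(y|x)=1$, we take it to be uniform on the other classes.
\end{enumerate}

\section{Theoretical Analysis}

Section~\ref{sec:general} sharpens Eq.~\eqref{eq:old} in its full generality.
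Section~\ref{sec:fast} proves fast rates for T1OC, and Section~\ref{sec:minimax} shows that they are optimal.

\subsection{Generalization Error Analysis for Bounded Losses}\label{sec:general}

For $u\ge r\ge0$, with $0\log0=0$, let
\[
J(u,r)=u\log\frac{2u}{u+r}+r\log\frac{2r}{u+r},\qquad J(0,0)=0.
\]
The map $u\mapsto J(u,r)$ increases continuously and strictly from $0$ to $\infty$ on $[r,\infty)$.
Let $\Psi(r,t)$ be the solution $u\ge r$ of $J(u,r)=t$, and set $\Psi(r,\infty)=\infty$.
The following lemma handles the learned predictor and its competitor together.
Appendix~\ref{app:transfer} contains the proof.

\begin{lemma}\label{lem:transfer}
Let $P,Q$ be probability measures, let $a,b$ be measurable functions into $[0,M]$, and let $\eta\ge0$.
If $\E_Qa\le\E_Qb+\eta$, then
\[
\E_Pa\le\Psi\big(\E_Pb+\eta,\ M\KL(P\|Q)\big).
\]
Moreover, $\Psi$ is nondecreasing in each argument, and $\Psi(r,t)\le r+2\sqrt{rt}+2t$.
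\end{lemma}

This yields our first improvement, proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(a)] For arbitrary soft labels, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
R(\hat f)\le\Psi(R^*+\varepsilon_n,MD)+\varepsilon_n
\le R^*+2\varepsilon_n+2\sqrt{MD(R^*+\varepsilon_n)}+2MD.
\end{equation}
\item[(b)] Suppose the pairs $(x_i,q_i)$ are i.i.d. Let $\bar q(\cdot|x)=\E[q_1\mid x_1=x]$ and
$\bar D=\E\,\KL(p_*(\cdot|X)\|\bar q(\cdot|X))$.
Then, with probability at least $1-\delta$,
\[
R(\hat f)\le\Psi(R^*+2\varepsilon_n,M\bar D).
\]
Here $\bar D\le\E D$. For labels \eqref{eq:mix} with a constant $\lambda\in(0,1]$, also $\bar D\le\log(1/\lambda)$.
\item[(c)] Let $r\ge0$ and $t>0$ satisfy $r+\Psi(r,t)\le M$.
There are a loss, a class $\F$ and two problems with $R^*=r$ and $MD=M\bar D=t$ with the following property.
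For every $n$, every rule that selects a member of $\F$ from $(x_i,q_i)_{i\le n}$ has, in one of the two problems, risk $\Psi(r,t)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Eq.~\eqref{eq:new} is strictly smaller than Eq.~\eqref{eq:old} whenever $0<D<\infty$.
It implies
\[
R(\hat f)\le R^*+3\varepsilon_n+2\sqrt{MDR^*}+3MD,
\]
so the $n^{-1/4}$ term discussed in \cite{su} is not needed.
For $R^*=0$, the limiting bound falls from at least $M\sqrt{2D}$ to $MD/\log2$.
By part (c), the function $\Psi$ cannot be lowered in the stated range.
Further progress must therefore use more about the labels than their divergence.

\subsection{Generalization Error Analysis for T1OC}\label{sec:fast}

From now on, $K\ge3$, predictors take values in $\mathcal Y$, and $l$ is the zero--one loss.
This is a case of the setting above, with $l(z,y)=\min\{1,|z-y|\}$.
Let $\fB$ be the Bayes classifier and $\Ex(f)=R(f)-R(\fB)$.
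We write $\fB\in\F$ if $\fB$ agrees almost surely with a member of $\F$.

Let $\Pi_n$ be the maximum number of distinct vectors $(f(x_1),\dots,f(x_n))$ with $f\in\F$.
Then $\Pi_n\le|\F|$, and $\log\Pi_n\le d_{\mathrm N}\log(nK^2)$ for a class of Natarajan dimension $d_{\mathrm N}$ \cite[Lemma~29.4]{ssbd}.

Let $p_{(1)}(x)\ge p_{(2)}(x)$ be the two largest entries of $p_*(\cdot|x)$.
Define the \emph{margin} and the \emph{tail mass} by
\[
h(x)=p_{(1)}(x)-p_{(2)}(x),\qquad \tau(x)=1-p_{(1)}(x)-p_{(2)}(x).
\]
For $\lambda\in(1/2,1]$, let $\hat f_\lambda$ be any ERM for the T1OC labels $q_i=\lambda\bm e_{y_i}+(1-\lambda)\bm e_{y_i'}$.
These labels have $D=\infty$ as soon as some $\tau(x_i)>0$.
The loss of predicting class $j$ is $1-q_i(j)=(1-\lambda)+(2\lambda-1)\,\ell(j;y_i,y_i')$, where
\begin{equation}\label{eq:ell}
\ell(j;y,y')=\ind[j\ne y]+\kappa\,\ind[j\notin\{y,y'\}],\qquad
\kappa=\frac{1-\lambda}{2\lambda-1}.
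\end{equation}
The Bayes class never pays the second term, because $y\ne\fB(x)$ implies $y'=\fB(x)$.
Every other class pays it with probability at least $\tau(x)$.
We measure this advantage by the \emph{effective margin}
\[
\gamma_\lambda(h,\tau)=\max\big\{h,\ \min\{\sqrt\tau,\ \kappa\tau\}\big\},
\]
and put $G_\lambda(\gamma)=\PP\big(\gamma_\lambda(h(X),\tau(X))<\gamma\big)$.
The next theorem and its corollary are proved in Appendix~\ref{app:fast}.

\begin{theorem}\label{thm:fast}
For every distribution $p_*$, every $\lambda\in(1/2,1]$ and every $\gamma\in(0,1]$,
\begin{equation}\label{eq:oracle}
\E\,\Ex(\hat f_\lambda)\le
3\inf_{f\in\F}\Big\{\Ex(f)+\kappa\,\PP\big(f(X)\notin\{Y,Y'\}\big)\Big\}
+\frac{11\log\Pi_n}{n\gamma}+\gamma\,G_\lambda(\gamma).
\end{equation}
If $\fB\in\F$, the infimum is zero and, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
R(\hat f_\lambda)\le R^*+\frac{11\log(2\Pi_n/\delta)}{n\gamma}+\gamma\,G_\lambda(\gamma).
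\end{equation}
\end{theorem}

Let $\mathcal P(\F,h_0,\tau_0)$ consist of the distributions with $\fB\in\F$ such that $h(X)\ge h_0$ and $\tau(X)\ge\tau_0$ almost surely.
For $1\le d\le n$ and $v\ge0$, write
\[
\varrho(v)=\frac{d}{n\max\{v,\sqrt{d/n}\}}=\min\Big\{\sqrt{\frac dn},\ \frac d{nv}\Big\},
\qquad
\lambda_n=\frac{\sqrt n+1}{2\sqrt n+1}.
\]

\begin{corollary}\label{cor:rate}
Suppose $\log\Pi_n\le d$ and $p_*\in\mathcal P(\F,h_0,\tau_0)$. Then
\[
\E\,\Ex(\hat f_\lambda)\le12\,\varrho\big(\gamma_\lambda(h_0,\tau_0)\big),
\qquad
\E\,\Ex(\hat f_{\lambda_n})\le12\,\varrho\big(\max\{h_0,\sqrt{\tau_0}\}\big).
\]
\end{corollary}

At $\lambda=1$ we recover the hard-label rate.
Every $\lambda\in(1/2,1)$ gives a rate of order $d/n$ for fixed $\tau_0>0$, even if $h_0=0$.
The choice $\lambda_n$ requires no knowledge of $h_0$, $\tau_0$ or $d$.

A rate of order $d/n$ also survives random errors in the supervision, as shown in Appendix~\ref{app:noise}.

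\begin{theorem}\label{thm:noise}
Suppose each $y_i'$ is independently replaced, with probability $\beta$, by a uniformly random class other than $y_i$.
Let $\lambda\in[2/3,1]$, $p_*\in\mathcal P(\F,h_0,\tau_0)$ and $\gamma=h_0+(1-\beta)\kappa\tau_0>0$.
Then $\E\,\Ex(\hat f_\lambda)\le21\log\Pi_n/(n\gamma)$.
\end{theorem}

\subsection{Minimax Analysis of Additional Supervision}\label{sec:minimax}

A kind of supervision is a map $O(y,p)$.
A learner observes $(x_i,y_i,O(y_i,p_*(\cdot|x_i)))_{i\le n}$ and outputs a classifier.
It may be randomized, and its output need not lie in $\F$.
Define
\[
\mathfrak M(O)=\inf_{\text{learners }\tilde f}\ \sup_{p_*\in\mathcal P(\F,h_0,\tau_0)}\E\,\Ex(\tilde f).
\]
In this section, $d$ is an integer with $1\le d\le n$, and $0\le h_0\le1/8$, $0\le\tau_0\le1/16$.
The symbol $\asymp$ hides absolute constants, which in particular do not depend on $K$.

Let $\F_d$ be the class of the $2^d$ functions on $\{0,\dots,d\}\times\mathbb N$ given by $f_\sigma(k,m)=\sigma_k$, where $\sigma_0=1$ and $\sigma_1,\dots,\sigma_d\in\{1,2\}$.
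The next theorem is proved in Appendix~\ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
Let $\F=\F_d$.
\begin{enumerate}
\item[(i)] If $O$ reveals any subcollection, possibly empty, of the confidence and the sets T$k$OC with $k\ge2$, then $\mathfrak M(O)\asymp\varrho(h_0)$.
\item[(ii)] If $O$ is T1OC or $p_{*,\ne y}$, then $\mathfrak M(O)\asymp\varrho(\max\{h_0,\sqrt{\tau_0}\})$. In both cases $\hat f_{\lambda_n}$ attains this rate.
\item[(iii)] If $O$ reveals $p_*(\cdot|x)$, then $\mathfrak M(O)\asymp d/n$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) establish, over all learning algorithms, the priority of the non-hard-labeled classes proposed in \cite{su}.
They also show that the numerical probabilities of those classes add at most a constant factor to the value of the name of the leading one.

For T1OC, the conclusion extends to general hypothesis classes up to a logarithm (Appendix~\ref{app:class}).

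\begin{corollary}\label{cor:class}
Let $\F$ be any class of Natarajan dimension $d+1$, and let $v=\max\{h_0,\sqrt{\tau_0}\}$.
Then $\varrho(v)/512\le\mathfrak M(\mathrm{T1OC})\le23\log(nK^2)\,\varrho(v)$.
\end{corollary}

Finally, the effective margin gives the correct rate for each mixing coefficient (Appendix~\ref{app:lambda}).

\begin{theorem}\label{thm:lambda}
For $\F=\F_d$ and every $\lambda\in(1/2,1]$,
\[
\sup_{p_*\in\mathcal P(\F_d,h_0,\tau_0)}\E\,\Ex(\hat f_\lambda)\asymp\varrho\big(\gamma_\lambda(h_0,\tau_0)\big).
\]
\end{theorem}

\section{Consequences for Label Design}

We report no new experiments, but the theorems apply to the label designs compared in \cite{su}.
Take $\F=\F_d$, $h_0=0$, $\tau_0>0$ and $n\ge64d/\tau_0^2$.

\textbf{Comparison with hard-label methods.}
Label smoothing, self-distillation and label enhancement use only hard labels, so their worst-case excess risk is at least of order $\sqrt{d/n}$.
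T1OC with the value $\lambda=0.9$ used in \cite{su} has $\kappa=1/8$, and hence the rate $d/(n\tau_0)$.

\textbf{Choice of the mixing coefficient.}
Replacing $0.9$ by $\lambda_n$ improves the rate to $d/(n\sqrt{\tau_0})$.
Values below $1/2$ are unsafe.
Under the mean label $\bar q$, the Bayes class leads the runner-up by $(2\lambda-1)h(x)+(1-\lambda)\tau(x)$, which can then be negative.

\textbf{T1OC versus T2OC.}
T2OC has the slow minimax rate $\sqrt{d/n}$.
When the hard label falls in the tail, T1OC names the Bayes class, whereas T2OC returns the two leading classes without their order.
This worst-case statement is compatible with the good performance of T2OC on the image datasets in \cite{su}.
Recording the order of the two classes restores the fast rate.

\section{Conclusion}

We replaced the error bound of \cite{su} by a smaller one whose limiting value is attained.
We then showed that divergence does not determine the value of additional supervision: T1OC labels can have infinite divergence and still yield a $1/n$ rate without a margin.
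Matching lower bounds identify the rate for each kind of supervision considered and for each mixing coefficient above $1/2$.
Analogous results for cross-entropy training, and optimal rates under noisy supervision, remain open.

\begin{thebibliography}{99}

\bibitem{su} K.~Sugiyama and M.~Uchida.
Learning from hard labels with additional supervision on non-hard-labeled classes.
arXiv:2507.18098, 2025.

\bibitem{mn} P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34(5), 2006.

\bibitem{li} X.~Li, A.~Han, J.~Jiang, and J.~Gao.
Optimistic rates for multiclass PAC learning.
arXiv:2608.10869, 2026.

\bibitem{bz} O.~Bousquet and N.~Zhivotovskiy.
Fast classification rates without standard margin assumptions.
arXiv:1910.12756, 2019.

\bibitem{pv} D.~Pechyony and V.~Vapnik.
On the theory of learning with privileged information.
In \emph{NeurIPS}, 2010.

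\bibitem{menon} A.~K.~Menon, A.~S.~Rawat, S.~Reddi, S.~Kim, and S.~Kumar.
A statistical perspective on distillation.
In \emph{ICML}, 2021.

\bibitem{dao} T.~Dao, G.~M.~Kamath, V.~Syrgkanis, and L.~Mackey.
Knowledge distillation as semiparametric inference.
In \emph{ICLR}, 2021.

\bibitem{schluter} R.~Schl\"uter, M.~Nussbaum-Thom, E.~Beck, T.~Alkhouli, and H.~Ney.
Novel tight classification error bounds under mismatch conditions based on $f$-divergence.
In \emph{IEEE Information Theory Workshop}, 2013.

\bibitem{yang} Z.~Yang, V.~Eminyan, R.~Schl\"uter, and H.~Ney.
Refined statistical bounds for classification error mismatches with constrained Bayes error.
arXiv:2409.01309, 2024.

\bibitem{zz} Q.~Zhao and B.~Zhu.
Towards the fundamental limits of knowledge transfer over finite domains.
In \emph{ICLR}, 2024.

\bibitem{jc} H.~Jeong and H.~W.~Chung.
Recovering top-two answers and confusion probability in multi-choice crowdsourcing.
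arXiv:2301.00006, 2023.

\bibitem{cour} T.~Cour, B.~Sapp, and B.~Taskar.
Learning from partial labels.
\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{ld} L.-P.~Liu and T.~G.~Dietterich.
Learnability of the superset label learning problem.
In \emph{ICML}, 2014.

\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning}.
Cambridge University Press, 2014.

\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}, second edition.
MIT Press, 2018.

\bibitem{erven} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid, and R.~Williamson.
Fast rates in statistical and online learning.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \emph{COLT}, 2015.

\bibitem{zh} N.~Zhivotovskiy and S.~Hanneke.
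Localization of VC classes: beyond local Rademacher complexities.
\emph{Theoretical Computer Science}, 742, 2018.

\bibitem{tsybakov} A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\begin{proof}
For $u\ge r\ge0$,
\[
J(u,r)=\sup_{0<s<1}\{u\log(1+s)+r\log(1-s)\}.
\]
Indeed, for $u>0$ the expression is concave in $s$ and approaches its supremum as $s\to(u-r)/(u+r)$.
Hence
\begin{equation}\label{eq:dual}
\Psi(r,t)=\inf_{0<s<1}\frac{t-r\log(1-s)}{\log(1+s)}.
\end{equation}
So $\Psi$ is nondecreasing in each argument and positively homogeneous, and we may assume $M=1$.

Fix $s\in(0,1)$. Since $a,b\in[0,1]$, concavity of the logarithm gives
\[
1+s(a-b)\ge(1+sa)(1-sb)\ge(1+s)^a(1-s)^b.
\]
Apply the variational inequality $\KL(P\|Q)\ge\E_P\log Z-\log\E_QZ$ to $Z=1+s(a-b)>0$.
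We have $\log\E_QZ\le s\eta\le-\eta\log(1-s)$, so
\[
\KL(P\|Q)\ge(\E_Pa)\log(1+s)+(\E_Pb+\eta)\log(1-s).
\]
Rearranging and using Eq.~\eqref{eq:dual} proves the first claim.

Pinsker's inequality for Bernoulli laws with means $u/(u+r)$ and $1/2$ gives $J(u,r)\ge(u-r)^2/(2(u+r))$.
Thus $z=\Psi(r,t)-r$ satisfies $z^2\le2t(z+2r)$.
It follows that $z\le t+\sqrt{t^2+4rt}\le2t+2\sqrt{rt}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
For every probability vector $q$, the map $z\mapsto\sum_yq(y)l(z,y)$ is $L$-Lipschitz with values in $[0,M]$.
The standard Rademacher bound and contraction lemma \cite{mohri}, applied to each sign at level $\delta/2$, therefore give the following.
If $(x_i,\tilde q_i)$ are i.i.d.\ and $\widetilde R$ is the corresponding empirical risk, then
\begin{equation}\label{eq:unif}
\sup_{f\in\F}|\widetilde R(f)-\E\widetilde R(f)|\le\varepsilon_n
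\quad\text{with probability at least }1-\delta.
\end{equation}
Let $f_\F$ minimize $R$ over $\F$, and let $a$ and $b$ be the losses of $\hat f$ and $f_\F$.

(a) On $[n]\times\mathcal Y$, put $P(i,y)=p_*(y|x_i)/n$ and $Q(i,y)=q_i(y)/n$.
Then $\KL(P\|Q)=D$, and $\E_Qa\le\E_Qb$ by the definition of $\hat f$.
On the event \eqref{eq:unif} with $\tilde q_i=p_*(\cdot|x_i)$, we have $R(\hat f)\le\E_Pa+\varepsilon_n$ and $\E_Pb\le R^*+\varepsilon_n$.
Apply Lemma~\ref{lem:transfer} with $\eta=0$.

(b) Put $P=p_*(x)p_*(y|x)$ and $Q=p_*(x)\bar q(y|x)$, so that $\KL(P\|Q)=\bar D$.
For fixed $f$, its risk under $Q$ is $\E\widehat R(f)$.
On the event \eqref{eq:unif} with $\tilde q_i=q_i$, we therefore have $\E_Qa\le\E_Qb+2\varepsilon_n$.
Apply the lemma with $\eta=2\varepsilon_n$.
Convexity of the divergence gives $\bar D\le\E D$.
For labels \eqref{eq:mix}, we have $\bar q(y|x)\ge\lambda p_*(y|x)$, which gives $\bar D\le\log(1/\lambda)$.

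(c) Take a single input, three classes, and the two constant predictors $1$ and $2$.
Set $l(1,y)=M\ind[y=2]$ and $l(2,y)=M\ind[y=1]$, extended linearly on $[1,2]$ and constantly outside.
With $u=\Psi(r,t)$, let the two label distributions be $(u,r,M-u-r)/M$ and $(r,u,M-u-r)/M$.
In both problems, let every $q_i$ be the average of these two vectors.
Then $MD=M\bar D=J(u,r)=t$.
The two predictors have risks $(r,u)$ in the first problem and $(u,r)$ in the second.
The rule sees the same data in both, so in one of them it picks the worse predictor with probability at least $1/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:fast}}

\subsection{Preparation for the Proof of Theorem~\ref{thm:fast}}

Define
\[
g_f(x)=p_{(1)}(x)-p_*(f(x)|x)\in[0,1],\qquad
W_i(f)=\ell(f(x_i);y_i,y_i')-\ell(\fB(x_i);y_i,y_i').
\]
Then $\Ex(f)=\E g_f(X)$. By Eq.~\eqref{eq:ell}, $\hat f_\lambda$ minimizes $\sum_iW_i(f)$ over $\F$.

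Bounding an exponential moment of the excess loss is a standard route to fast rates \cite{erven}.
Here it exploits the fact that the possibly large term $\kappa$ always favors the Bayes class.

\begin{lemma}\label{lem:mgf}
Let $\gamma\in(0,1]$ and $\chi(x)=\ind[\gamma_\lambda(h(x),\tau(x))<\gamma]$. For every fixed $f$,
\[
\E\big[e^{-\gamma W_i(f)/2}\,\big|\,x_i\big]\le\exp\Big(-\frac\gamma3g_f(x_i)+\frac{\gamma^2}7\chi(x_i)\Big).
\]
\end{lemma}

\begin{proof}
Write $x=x_i$, $p=p_*(\cdot|x)$, $b=\fB(x)$ and $j=f(x)$.
The case $j=b$ is immediate.
Otherwise, put $g=p_b-p_j\ge h(x)$ and $t=1-p_b-p_j\ge\tau(x)$.

If $y_i=b$, then $W_i(f)\ge1$. If $y_i=j$, then $W_i(f)=-1$.
In the remaining case, $y_i'=b$ and $W_i(f)=\kappa$.
With $\theta=\gamma/2$, the conditional expectation is therefore at most
\begin{align}
p_be^{-\theta}+p_je^{\theta}+te^{-\kappa\theta}
&=(1-t)\cosh\theta-g\sinh\theta+te^{-\kappa\theta}\notag\\
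&\le1-\frac{\gamma g}3+\Big\{\frac{\gamma^2}7-\frac{\gamma g}6-\tau(x)\big(1-e^{-\kappa\gamma/2}\big)\Big\}.\label{eq:brace}
\end{align}
We used $\sinh\theta\ge\theta$ and $\cosh\theta-1\le4\theta^2/7$ for $0\le\theta\le1/2$.

The expression in braces is always at most $\gamma^2/7$.
We claim that it is nonpositive when $\chi(x)=0$.
If $h(x)\ge\gamma$, this follows from $\gamma g/6\ge\gamma^2/6$.
Otherwise $\tau(x)\ge\gamma^2$ and $\kappa\tau(x)\ge\gamma$.
Since $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$, we then have
\[
\tau(x)\big(1-e^{-\kappa\gamma/2}\big)\ge\tfrac12\min\{\tau(x),\kappa\tau(x)\gamma/2\}\ge\gamma^2/4,
\]
which proves the claim. Apply $1+z\le e^z$ to Eq.~\eqref{eq:brace}.
\end{proof}

The second lemma is a standard offset symmetrization bound \cite{lrs,zh}. We include its proof for completeness.

\begin{lemma}\label{lem:offset}
Let $B=\sup_{f\in\F}\{\Ex(f)-\frac2n\sum_ig_f(x_i)\}$.
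Then $\E e^{2nB/9}\le\Pi_n$, and hence $\E B\le9\log\Pi_n/(2n)$.
\end{lemma}

\begin{proof}
Let $s=2/9$, and let $(\tilde x_i)$ be an independent copy of $(x_i)$.
Write $g_i=g_f(x_i)$ and $\tilde g_i=g_f(\tilde x_i)$.
Jensen's inequality gives $\E e^{snB}\le\E\exp\big(s\sup_f\sum_i(\tilde g_i-2g_i)\big)$.
Exchange $x_i$ and $\tilde x_i$ according to independent uniform signs $\xi_i$.
This preserves the joint law of the samples and turns the sum into
\[
\tfrac12\sum_i(3\xi_i-1)\tilde g_i+\tfrac12\sum_i(-3\xi_i-1)g_i.
\]
By convexity and symmetry, $\E e^{snB}\le\E\sup_f\exp\big(s\sum_i(3\xi_i-1)g_i\big)$.
Given $(x_i)$, there are at most $\Pi_n$ vectors $(g_i)$.
For each of them, the expectation over the signs is at most $\prod_i\exp(9s^2g_i^2/2-sg_i)\le1$.
The bound on $\E B$ follows from Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast} and Corollary~\ref{cor:rate}}\label{app:fast}

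\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let
\[
A=\max_{f\in\F}\sum_{i=1}^n\Big\{\frac\gamma3g_f(x_i)-\frac\gamma2W_i(f)\Big\}.
\]
Given the inputs, this is a maximum of at most $\Pi_n$ sums of independent terms.
By Lemma~\ref{lem:mgf} and the inequality $e^{\gamma^2/7}-1\le\gamma^2/6$,
\begin{equation}\label{eq:A}
\E e^A\le\Pi_n\,\E\exp\Big(\frac{\gamma^2}7\sum_i\chi(x_i)\Big)
\le\Pi_n\exp\Big(\frac{n\gamma^2G_\lambda(\gamma)}6\Big).
\end{equation}
For any $f\in\F$, the definitions of $B$, $A$ and $\hat f_\lambda$ give
\begin{equation}\label{eq:chain}
\Ex(\hat f_\lambda)\le B+\frac2n\sum_ig_{\hat f_\lambda}(x_i)
\le B+\frac{6A}{n\gamma}+\frac3n\sum_iW_i(f).
\end{equation}
Since $\fB(X)\in\{Y,Y'\}$, we have $\E W_i(f)=\Ex(f)+\kappa\PP(f(X)\notin\{Y,Y'\})$.
Eq.~\eqref{eq:A} and Jensen's inequality give $\E A\le\log\Pi_n+n\gamma^2G_\lambda(\gamma)/6$.
Take expectations in Eq.~\eqref{eq:chain}, and use Lemma~\ref{lem:offset} and $9/2+6/\gamma\le11/\gamma$.
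This proves Eq.~\eqref{eq:oracle}.

If $\fB\in\F$, take $f=\fB$, so that $W_i(f)=0$.
By Markov's inequality, each of the bounds
\[
A\le\log\frac{2\Pi_n}\delta+\frac{n\gamma^2G_\lambda(\gamma)}6,
\qquad
B\le\frac9{2n}\log\frac{2\Pi_n}\delta
\]
fails with probability at most $\delta/2$.
Substituting them into Eq.~\eqref{eq:chain} proves Eq.~\eqref{eq:hp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\gamma=\max\{\gamma_\lambda(h_0,\tau_0),\sqrt{d/n}\}$.
Either $G_\lambda(\gamma)=0$ or $\gamma=\sqrt{d/n}$.
In both cases $\gamma G_\lambda(\gamma)\le d/(n\gamma)$, so
\begin{equation}\label{eq:rate}
\E\,\Ex(\hat f_\lambda)\le\frac{11\log\Pi_n+d}{n\gamma}.
\end{equation}
This gives the first claim.
For $\lambda=\lambda_n$ we have $\kappa=\sqrt n$.
If $\tau_0\ge1/n$, then $\kappa\tau_0\ge\sqrt{\tau_0}$, and otherwise $\sqrt{\tau_0}\le\sqrt{d/n}$.
In both cases $\gamma=\max\{h_0,\sqrt{\tau_0},\sqrt{d/n}\}$, which gives the second claim.
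\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Define $W_i(f)$ with the corrupted $y_i'$, and use the notation of the proof of Lemma~\ref{lem:mgf}, with $j\ne b$.
Then
\[
W_i(f)=(1+\kappa)\big(\ind[y_i=b]-\ind[y_i=j]\big)+\kappa\big(\ind[y_i'=b]-\ind[y_i'=j]\big).
\]
Given $x_i$ and no replacement, its mean is at least $g+\kappa\tau_0$.
Given $x_i$ and a replacement, its mean is $(1+\kappa)g-\kappa g/(K-1)\ge g$.
So $m=\E[W_i(f)|x_i]\ge g+(1-\beta)\kappa\tau_0\ge\max\{g,\gamma\}$.

Since $\kappa\le1$, we have $0\le\ell\le2$ and $|W_i(f)|\le2$.
Hoeffding's lemma gives
\[
\E\big[e^{-\gamma W_i(f)/4}\,\big|\,x_i\big]\le e^{-\gamma m/4+\gamma^2/8}\le e^{-\gamma g/8}.
\]
The resulting bound also holds when $j=b$, where $W_i(f)=g=0$.
Hence $A'=\max_f\sum_i\{\gamma g_f(x_i)/8-\gamma W_i(f)/4\}$ satisfies $\E A'\le\log\Pi_n$.
Since $\sum_iW_i(\hat f_\lambda)\le0$, we have $\Ex(\hat f_\lambda)\le B+16A'/(n\gamma)$.
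Take expectations, and use Lemma~\ref{lem:offset} and $\gamma\le h_0+\tau_0\le1$.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}

\subsection{Preparation for the Proof of Theorem~\ref{thm:minimax}}

Exact real-valued supervision can distinguish two fixed label distributions from one observation.
We therefore randomize the label distribution separately at each input and apply Assouad's method to the resulting mixtures; see \cite[Chapter~2]{tsybakov} for these techniques.
Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.
We use the facts that $H^2$ is subadditive over products and that total variation distance is at most $H$.

\begin{lemma}\label{lem:assouad}
Let $\eta>0$ with $\eta\ge2h_0$.
Let $\nu_1$ be a distribution on probability vectors $p$ satisfying
\[
p_1-p_2\ge\eta/2,\qquad p_2\ge\max_{j\ge3}p_j,\qquad 1-p_1-p_2\ge\tau_0.
\]
Let $\nu_2$ be its image under exchanging the first two coordinates.
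Let $\mu_s$ be the law of $(Y,O(Y,p))$ when $p\sim\nu_s$ and $Y\sim p$.
If $H^2(\mu_1,\mu_2)\le C\eta^2$ with $C\ge1$, then for $\F=\F_d$,
\[
\mathfrak M(O)\ge\frac1{32C}\min\Big\{\eta,\frac d{n\eta}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $w=\min\{1/d,1/(4Cn\eta^2)\}$.
Let the first coordinate of $X$ equal each $k\in[d]$ with probability $w$, and $0$ otherwise.
Let the second coordinate be independent and uniform on $[N]$.
Draw $\sigma_1,\dots,\sigma_d$ uniformly, and then draw $p_*(\cdot|(k,m))\sim\nu_{\sigma_k}$ independently over $(k,m)$.
Every resulting distribution lies in $\mathcal P(\F_d,h_0,\tau_0)$, and every classifier $f$ satisfies
\[
\Ex(f)\ge\mathcal L(f,\sigma):=\frac{\eta w}{2N}\sum_{k=1}^d\sum_{m=1}^N\ind[f(k,m)\ne\sigma_k]\in[0,1].
\]

Let $Q_\sigma$ be the law of one observation in which $X=(k,m)$ is drawn as above and $(Y,O)\sim\mu_{\sigma_k}$.
Given $\sigma$, the law of the sample, averaged over $p_*$, agrees with $Q_\sigma^{\otimes n}$ on the event that all inputs are distinct.
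This event fails with probability at most $n^2/N$.
So replacing the sample law by $Q_\sigma^{\otimes n}$ changes the expectation of $\mathcal L(\tilde f,\sigma)$ by at most $n^2/N$, for every learner $\tilde f$.

If $\sigma$ and $\sigma'$ differ only in coordinate $k$, then
$H^2(Q_\sigma^{\otimes n},Q_{\sigma'}^{\otimes n})\le nwC\eta^2\le1/4$.
Their total variation distance is thus at most $1/2$.
Under the product laws and uniform $\sigma$, it follows that $\PP(\tilde f(k,m)\ne\sigma_k)\ge1/4$ for all $k\in[d]$ and $m\in[N]$.
Hence $\mathfrak M(O)\ge\eta wd/8-n^2/N$. Let $N\to\infty$.
\end{proof}

For an interval $I=[z_0,z_0+|I|]$, let $\varphi_I$ be the density equal to $\frac2{|I|}\sin^2(\pi(z-z_0)/|I|)$ on $I$ and zero elsewhere.
Its square root is absolutely continuous on $\mathbb R$, with derivative of $L^2$ norm $\pi/|I|$.
Therefore
\begin{equation}\label{eq:shift}
\big\|\sqrt{\varphi_I(\cdot+a)}-\sqrt{\varphi_I(\cdot+b)}\big\|_2\le\pi|a-b|/|I|.
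\end{equation}
We will use $\eta=\max\{2v,\frac14\sqrt{d/n}\}$ for suitable $v\ge0$.
For this choice, $\eta\ge\varrho(v)/4$ and $d/(n\eta)\ge\varrho(v)/2$, so
\begin{equation}\label{eq:eta}
\min\{\eta,d/(n\eta)\}\ge\varrho(v)/4.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
\emph{Upper bounds.}
We have $\log\Pi_n\le d$.
Corollary~\ref{cor:rate} with $\lambda=1$ gives (i).
With $\lambda=\lambda_n$ it gives (ii), since $p_{*,\ne y}$ determines T1OC.
For (iii), choose $f\in\F_d$ agreeing with $\fB$ at all sampled inputs.
Then $\Ex(f)\le B$, and Lemma~\ref{lem:offset} applies.

In the constructions below, the mass $1-p_1-p_2$ is divided equally among the classes $3,\dots,K$.

\emph{Lower bound in (i).}
It suffices to treat the case in which all the listed information is revealed.
Let $\eta=\max\{2h_0,\frac14\sqrt{d/n}\}\le1/4$ and $I=[3/8,7/16]$.
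Define $\nu_1$ by
\[
p_1=Z+\eta/4,\qquad p_2=Z-\eta/4,\qquad Z\sim\varphi_I.
\]
The tail mass lies in $[1/8,1/4]$ and $p_2\ge5/16$, so $\nu_1$ meets the conditions of Lemma~\ref{lem:assouad}.

Classes $1$ and $2$ precede all the others.
So for $k\ge2$, the set T$k$OC is the same deterministic function of $Y$ under $\nu_1$ and $\nu_2$.
On $\{Y\ge3\}$, the measures $\mu_1$ and $\mu_2$ coincide.
On $\{Y=1\}$, the confidence $c\le1/2$ has sub-density $c\,\varphi_I(c-\eta/4)$ under $\mu_1$ and $c\,\varphi_I(c+\eta/4)$ under $\mu_2$.
On $\{Y=2\}$ these are exchanged.
By Eq.~\eqref{eq:shift},
\[
H^2(\mu_1,\mu_2)\le2\cdot\tfrac12\,(8\pi\eta)^2=64\pi^2\eta^2.
\]
Apply Lemma~\ref{lem:assouad} and Eq.~\eqref{eq:eta} with $v=h_0$.

\emph{Lower bound in (ii).}
It suffices to treat $O=p_{*,\ne y}$.
Let $v=\max\{h_0,\sqrt{\tau_0}\}$, $\eta=\max\{2v,\frac14\sqrt{d/n}\}\le1/2$ and $\alpha_\pm=(1\pm\eta)/2$.
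Let $I=[\log(\eta^2/2),\log\eta^2]$.
Let $Z$ have density $c_0(1+e^z)\varphi_I(z)$, where $c_0\le1$ is the normalizing constant.
Define $\nu_1$ by
\begin{equation}\label{eq:prior}
p_1=\frac{\alpha_+}{1+e^Z},\qquad p_2=\frac{\alpha_-}{1+e^Z},\qquad 1-p_1-p_2=\frac{e^Z}{1+e^Z}.
\end{equation}
We have $e^Z\le1/4\le\alpha_-$ and $p_1-p_2\ge\eta/2$.
The tail mass lies in $[\eta^2/4,\eta^2]$, and $\eta^2/4\ge\tau_0$.
So the conditions of Lemma~\ref{lem:assouad} hold.

The event $\{Y\ge3\}$ has probability at most $\eta^2$ under each measure, so it contributes at most $2\eta^2$ to $H^2(\mu_1,\mu_2)$.
On $\{Y=1\}$, the supervision is a fixed one-to-one function of $z=\log((1-p_1-p_2)/p_2)$.
The factor $1+e^Z$ in the prior cancels against the probability of $Y=1$.
Thus the sub-densities of $z$ under $\mu_1$ and $\mu_2$ are
\[
c_0\,\alpha_+\,\varphi_I(z+\log\alpha_-)
\qquad\text{and}\qquad
c_0\,\alpha_-\,\varphi_I(z+\log\alpha_+).
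\]
By the triangle inequality and Eq.~\eqref{eq:shift}, the $L^2$ distance between their square roots is at most
\[
\big(\sqrt{\alpha_+}-\sqrt{\alpha_-}\big)+\frac\pi{\log2}\log\frac{\alpha_+}{\alpha_-}
\le\eta+\frac{4\pi\eta}{\log2}\le20\eta.
\]
The event $\{Y=2\}$ is symmetric, so $H^2(\mu_1,\mu_2)\le802\eta^2$.
Apply Lemma~\ref{lem:assouad} and Eq.~\eqref{eq:eta}.

\emph{Lower bound in (iii).}
Take $\eta=1/2$, and let $\nu_1$ be the point mass with $p_1=9/16$ and $p_2=5/16$.
Since $H^2\le2=8\eta^2$, Lemma~\ref{lem:assouad} gives $\mathfrak M(O)\ge d/(512n)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:class}}\label{app:class}

\begin{proof}
Eq.~\eqref{eq:rate} does not require $\log\Pi_n\le d$.
Using it with $\lambda=\lambda_n$ and $\log\Pi_n\le2d\log(nK^2)$ gives the upper bound.

For the lower bound, choose $d+1$ inputs, each with two distinct labels, such that $\F$ realizes all $2^{d+1}$ choices.
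Rename the classes at each input so that these labels are $1$ and $2$.
Take $\eta$ as in the proof of Theorem~\ref{thm:minimax}(ii), and let $\nu_1$ be the point mass \eqref{eq:prior} with $e^Z=\eta^2/2$.
Then $p_1>p_2>\max_{j\ge3}p_j$, so tie-breaking plays no role.
On $\{Y\le2\}$, T1OC equals $3-Y$ under both $\nu_1$ and $\nu_2$. Hence
\[
H^2(\mu_1,\mu_2)\le2\big(\sqrt{\alpha_+}-\sqrt{\alpha_-}\big)^2+2\eta^2\le4\eta^2.
\]
For point masses, the sample law in the proof of Lemma~\ref{lem:assouad} is exactly $Q_\sigma^{\otimes n}$.
That proof therefore applies to the chosen inputs with $N=1$ and without the term $n^2/N$.
Taking $C=4$ and using Eq.~\eqref{eq:eta} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lambda}}\label{app:lambda}

\begin{proof}
The upper bound is Corollary~\ref{cor:rate}.
Put $\gamma=\max\{\gamma_\lambda(h_0,\tau_0),\sqrt{d/n}\}$. We need a lower bound of order $d/(n\gamma)$.
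If $\kappa\tau_0\ge\sqrt{\tau_0}$, it follows from Theorem~\ref{thm:minimax}(ii).
If $\gamma\ge10^{-3}$, it follows from Theorem~\ref{thm:minimax}(iii).
So assume $\kappa\tau_0\le\gamma<10^{-3}$.

Let $m=1/(400\gamma^2)$ and $w=m/n\le1/d$.
Put mass $w$ on each input $(k,1)$, $k\in[d]$, and the remaining mass on $(0,1)$.
At every input, take $p_1=(1-\tau_0+\gamma)/2$ and $p_2=(1-\tau_0-\gamma)/2$, with the tail divided equally.
This distribution lies in $\mathcal P(\F_d,h_0,\tau_0)$.

Fix $k\in[d]$.
Among the samples at $(k,1)$, let $T$ be the number with label $1$ minus the number with label $2$, and let $U$ be the number with other labels.
ERM over $\F_d$ chooses each $\sigma_k$ separately.
By Eq.~\eqref{eq:ell}, it chooses the wrong class whenever $T+\kappa U<0$.

Since $\E[\kappa U]\le m\gamma$, Markov's inequality gives $\PP(\kappa U\ge4m\gamma)\le1/4$.
The variable $T$ is a sum of $n$ i.i.d.\ terms in $\{-1,0,1\}$.
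It has mean $m\gamma$ and variance $m(1-\tau_0-w\gamma^2)\ge0.9m$.
The third absolute central moment of each term is at most twice its variance.
The Berry--Esseen theorem, with constant $1$ and standard normal distribution function $\Phi$, gives
\[
\PP(T\le-4m\gamma)\ge\Phi\Big(-\frac{5m\gamma}{\sqrt{0.9m}}\Big)-\frac2{\sqrt{0.9m}}
\ge\Phi(-0.27)-43\gamma\ge0.34.
\]
Thus ERM errs at $(k,1)$ with probability at least $0.09$.
Summing over $k$ gives
\[
\E\,\Ex(\hat f_\lambda)\ge0.09\,dw\gamma=\frac{0.09}{400}\cdot\frac d{n\gamma}.\qedhere
\]
\end{proof}

\section{Limitation}

Theorem~\ref{thm:general}(a) has the full generality of the bound in \cite{su}.
The fast rates concern exact ERM under the zero--one loss and assume $\fB\in\F$.
Without that assumption, Eq.~\eqref{eq:oracle} pays an approximation term that grows with $\kappa$.
The dependence on $\sqrt{\tau_0}$ is proved for exact T1OC, and Theorem~\ref{thm:noise} gives only a dependence on $\tau_0$ under noise.
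The lower bounds for confidences and for $p_{*,\ne y}$ use an input space large enough that inputs rarely repeat.
For general classes, the bounds of Corollary~\ref{cor:class} differ by a logarithmic factor.

\end{document}
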